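\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\DontPrintSemicolon
\SetArgSty{textnormal}
\SetKwInput{Variables}{Variables}
\SetKwInput{Initially}{Initially}
\SetKwInput{Notation}{Notation}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\urn}{\textnormal{\textsc{UrnDetection}}}
\newcommand{\Detect}{\textnormal{\textsc{Detect}}}
\newcommand{\Tick}{\textnormal{\textsc{Tick}}}
\newcommand{\Enter}{\textnormal{\textsc{Enter}}}
\newcommand{\Copy}{\textnormal{\textsc{Copy}}}
\newcommand{\rank}{\mathtt{rank}}
\newcommand{\epoch}{\mathtt{epoch}}
\newcommand{\msg}{\mathtt{msg}}
\newcommand{\collision}{\mathtt{collision}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\E}{\mathbb{E}}

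\title{A Simple Proof of Sublinear-time Collision Detection\\
in Population Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the collision detection problem, each of $n$ anonymous agents holds an input
from $\{1,\dots,n\}$, and the agents must decide whether two inputs are equal.
They start in a common state, do not know $n$, and interact in uniformly random
pairs. Araya and Sudo proved that the problem can be solved with probability one
using $\tilde O(n)$ states besides the input, in $O(\sqrt{n\log n})$ parallel
time in expectation and $O(\sqrt n\log^{3/2}n)$ parallel time with high
probability. Their proof builds on protocols for leader election, approximate
counting, and phase clocks.

We give a short, self-contained proof of this theorem, using a new protocol that
needs none of these components. The inputs themselves supply the clock, and the
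spreading of messages is exactly a P\'olya urn. The protocol has three variables
and uses $O(n\log^{3/2}n)$ states in every execution.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A \emph{population protocol}~\cite{AAD+06} is run by $n$ anonymous agents. In
every step a scheduler draws two of them uniformly at random, and these two read
each other's states and update their own. The \emph{parallel time} of a
computation is its number of steps divided by $n$. We use parallel time in this
section and count steps in all later ones.

In the \emph{collision detection problem}, every agent has a read-only input in
$\{1,\dots,n\}$, called its \emph{rank}, and all agents must learn whether some
rank occurs twice. Waiting for two agents of equal rank to meet may take
$\Theta(n)$ expected time. Burman et al.~\cite{BCC+21} met this bottleneck in
self-stabilizing ranking. They overcame it by letting other agents carry
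evidence of a collision, at a very large cost in memory, and asked whether
sublinear time is possible with far fewer states.

Araya and Sudo~\cite{AS24} answered the question for agents that start in a
common state. Their main theorem gives an always correct protocol that does not
know $n$ and stabilizes in $O(\sqrt{n\log n})$ time in expectation and
$O(\sqrt n\log^{3/2}n)$ time with high probability. With high probability it
uses $\tilde O(n)$ states besides the rank. The protocol works in epochs, each
of which tests about $\sqrt{n\log n}$ ranks. An agent whose rank is being tested
spreads a message consisting of the rank and a random bit. Two messages with
equal ranks and different bits reveal a collision.

Implementing this idea takes considerable machinery in~\cite{AS24}. The epochs
come from the phase clock of Angluin, Aspnes, and Eisenstat~\cite{AAE08}, which
needs a leader. The number of copies of a message is controlled by a budget,
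which needs an estimate of $n$ and is analyzed by following virtual agents. The
leader and the estimate come from the counting protocol of Berenbrink, Kaaser,
and Radzik~\cite{BKR19}, which in turn runs the leader election of
G\k{a}sieniec and Stachowiak~\cite{GS18}. A restart mechanism joins these parts.

Subsequent work has concentrated on the self-stabilizing setting, where the
agents know $n$ exactly~\cite{ABF+25,Sud26,AHST26,KSOI26}. In particular,
Sudo~\cite{Sud26} uses a modification of the protocol of~\cite{AS24} as a
subroutine. Austin et al.~\cite{AHST26} and Kanaya et al.~\cite{KSOI26} give
linear-algebraic detectors that lead to $O((n/k)\log k)$ expected time with
$2^{O(k+\log n)}$ states, for $2\le k\le n$. With polynomially many states this
time bound is $O(n\log\log n/\log n)$, so it does not yield the theorem
of~\cite{AS24}.

\subsection*{Our Contribution}

We prove the theorem of Araya and Sudo, in the same model and with the same time
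bounds, by means of a different protocol, \urn{} (Theorem~\ref{thm:main}). Its
transitions are deterministic, and it uses $O(n\log^{3/2}n)$ states besides the
rank in every execution. Like the original, it is not self-stabilizing. The
proof relies on no earlier result about population protocols, and the only tail
inequality it uses is Markov's. Three observations replace the machinery
described above.

\begin{itemize}
\item \emph{The ranks supply a clock.}
Unless collisions are numerous, and hence easy to find, almost every rank in
$\{1,\dots,n\}$ is in use. We advance the epoch when ranks $r$ and $r+1$ meet,
where $r$ belongs to a fixed set of density $\Theta(1/\log r)$. Such meetings
are $\Theta(\log n)$ time apart on average. No leader or timer is needed.

\item \emph{Each rank keeps its own schedule.}
Rank $r$ is tested about once in $\sqrt{r/\log r}$ epochs. Then each epoch tests
$O(\sqrt{n\log n})$ ranks, although no agent has an estimate of $n$.

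\item \emph{Messages need no budget.}
They spread until they fill the population. One might fear that agents who hear
of a new epoch early would crowd out the others. A suitable copying rule removes
this advantage entirely, and the numbers of copies follow a P\'olya urn.
\end{itemize}

We take from~\cite{AS24} the plan of testing $O(\sqrt{n\log n})$ ranks in each
of a bounded number of epochs by messages carrying one random bit. The
extraction of this bit from an agent's role in an interaction is also used
there, as is the direct comparison of ranks, both as a backup and to handle
inputs with many collisions. Sudo~\cite{Sud26} also exploits the fact that few
collisions force most ranks to be in use, and Austin et al.~\cite{AHST26} also
expose the interacting pairs before their roles. A clock driven by meetings of
matched agents appears in~\cite{GSS21}, in a model where agents can form links.
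Urns are a standard tool for competing growth processes; see, for
example,~\cite{ADMP11}.

\subsection*{Organization of This Paper}

Section~\ref{sec:preliminaries} fixes the definitions, and
Section~\ref{sec:tools} proves three textbook facts. Section~\ref{sec:main}
describes the protocol and proves the theorem.

\section{Preliminaries}
\label{sec:preliminaries}

We work in the setting of~\cite{AS24}. Logarithms are binary,
$\mathbb N=\{0,1,\dots\}$, and $[x,y]$ is the set of integers $i$ with
$x\le i\le y$. The notation $\tilde O$ suppresses polylogarithmic factors.

\subsection{Model}

The population is a set $V$ of $n\ge2$ agents. Every agent has a fixed input and
a state, and all agents start in the same state. A \emph{configuration} lists
the inputs and states of all agents. In each step, independently of the past,
the scheduler selects a uniformly random ordered pair $(a,b)$ of distinct
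agents, the \emph{initiator} and the \emph{responder}. A deterministic function
of their states and inputs gives their new states. A configuration is
\emph{stable} if no sequence of interactions starting from it changes the output
of any agent. The \emph{stabilization time} is the number of steps until the
first stable configuration.

\subsection{With High Probability}

A time bound $O(f(n))$ holds \emph{with high probability} (w.h.p.) if for every
constant $\eta>0$ there is a constant $c$ such that, on every input, the time is
at most $cf(n)$ with probability $1-O(n^{-\eta})$. In~\cite{AS24} the protocol
may also depend on $\eta$; ours does not.

\subsection{Collision Detection Problem}

The input of agent $w$ is $w.\rank\in[1,n]$, and its output is a bit
$w.\collision$. We call this bit a \emph{flag} and say that it is \emph{raised}
when it equals $1$. A \emph{colliding pair} is an unordered pair of distinct
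agents of equal rank.

\begin{definition}
A protocol \emph{solves} collision detection if, on every input, it reaches a
stable configuration with probability $1$, and in every reachable stable
configuration all flags are $1$ if there is a colliding pair and all flags are
$0$ otherwise.
\end{definition}

\subsection{Uniform Protocols}

A protocol is \emph{uniform} if its definition does not involve $n$. Its
variables may have infinite domains, so space is measured along executions. An
execution uses $2^s$ states if $s$ is the largest total number of bits that the
variables of one agent ever occupy. The rank is not counted.

\section{Tools}
\label{sec:tools}

\subsection{Epidemic}

We need only the expected duration of an epidemic; see~\cite{AAE08} for sharper
statements.

\begin{lemma}
\label{lem:epidemic}
Suppose that some agent is marked, marks are never lost, and an agent that meets
a marked agent becomes marked. Then all agents are marked after at most
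$(n-1)\log n$ steps in expectation.
\end{lemma}

\begin{proof}
While $k$ agents are marked, a step marks another one with probability at least
$k(n-k)/\binom n2$. Since $1/k\le\log(1+1/k)$ for $k\ge1$, the expectation is at
most
\[
\sum_{k=1}^{n-1}\frac{\binom n2}{k(n-k)}
=(n-1)\sum_{k=1}^{n-1}\frac1k\le(n-1)\log n. \qedhere
\]
\end{proof}

\subsection{P\'olya Urn}

A P\'olya urn~\cite{EP23} starts with one ball of each of $m$ colors. Balls are
added one at a time, and the new ball receives each color with probability
proportional to the current number of balls of that color.

\begin{lemma}
\label{lem:urn}
Let $2\le m\le n$. When the urn contains $n$ balls, a given color has at most
$n/(4m)$ balls with probability at most $1/4$.
\end{lemma}

\begin{proof}
Let $g_1,\dots,g_m$ be positive integers with sum $n$. Exactly
$(n-m)!/\prod_i(g_i-1)!$ sequences of colors lead to these counts, and each has
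probability $\prod_i(g_i-1)!\cdot(m-1)!/(n-1)!$. Hence all such vectors of
counts are equally likely. Equivalently, the counts are the lengths of the
pieces obtained by cutting a row of $n$ balls at a uniformly random set of $m-1$
of its $n-1$ gaps. The first piece has length at most $s=\lfloor n/(4m)\rfloor$
only if one of the first $s$ gaps is cut. This has probability at most
$s(m-1)/(n-1)\le sm/n\le1/4$. The other colors follow by symmetry.
\end{proof}

\subsection{From Expectation to High Probability}

\begin{lemma}
\label{lem:restart}
Suppose that from every configuration reachable from $C$, a set $\mathcal S$ of
configurations is reached within $T\ge1$ steps in expectation. Then from $C$ it
is reached within $O(T\log n)$ steps w.h.p.
\end{lemma}

\begin{proof}
By Markov's inequality, each block of $\lceil2T\rceil$ steps reaches
$\mathcal S$ with probability at least $1/2$, whatever happened before. Thus
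$\lceil\eta\log n\rceil$ blocks all fail with probability at most $n^{-\eta}$.
\end{proof}

\section{Collision Detection}
\label{sec:main}

Section~\ref{sec:protocol} defines \urn{} and establishes its correctness and
its number of states. Section~\ref{sec:time} bounds its stabilization time.

\subsection{Collision Detection without a Leader or Knowledge of $n$}
\label{sec:protocol}

The protocol is given in Algorithm~\ref{al:urn}, with the notation of
Table~\ref{table:notation}. Neither mentions $n$.

\begin{table}[t]
\centering
\caption{Notation of \urn{}, for integers $r\ge1$ and $e\ge0$}
\label{table:notation}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Symbol & Definition & Meaning\\
\hline
$z(r)$ & $\lceil\sqrt{r/\log(2r)}\,\rceil$ & period of rank $r$\\
$A_e$ & $\{r\ge1\mid r\equiv e \pmod{z(r)}\}$ & ranks tested in epoch $e$\\
$\pos_e(r)$ & $|A_e\cap[1,r]|$ & short name of $r\in A_e$\\
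$R$ & $\{20\lceil i\log i\rceil\mid i=2,3,\dots\}$ & ranks that drive the clock\\
\hline
\end{tabular}
\end{table}

\begin{algorithm}[t]
\caption{\urn{}, for initiator $a$ and responder $b$}
\label{al:urn}
\Variables{$\epoch\in\mathbb N$, \
$\msg\in(\mathbb N\times\{0,1\})\cup\{\bot\}$, \ $\collision\in\{0,1\}$}
\Initially{$\epoch=0$, \ $\msg=\bot$, \ $\collision=0$}
\Notation{$\chi_a=0$ and $\chi_b=1$. The two agents \emph{conflict} if
$a.\epoch=b.\epoch$ and $\{a.\msg,b.\msg\}=\{(i,0),(i,1)\}$ for some $i$.}
\If{$a.\rank=b.\rank$, or $a$ and $b$ conflict, or one of their flags is raised}{
  $a.\collision\gets b.\collision\gets1$ \tcp*{\Detect}
}
$e\gets\max(a.\epoch,b.\epoch)$\;
\If{$\{a.\rank,b.\rank\}=\{r,r+1\}$ for some $r\in R$ with $e<\sqrt r\log r$}{
  $e\gets e+1$ \tcp*{\Tick}
}
$B\gets\{w\in\{a,b\}\mid w.\epoch=e\text{ and }w.\msg=\bot\}$\;
\ForEach{$w\in\{a,b\}$ with $w.\epoch<e$}{
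  $w.\epoch\gets e$ \tcp*{\Enter}
  $w.\msg\gets
  \begin{cases}
    (\pos_e(w.\rank),\chi_w) & \text{if } w.\rank\in A_e\\
    \bot & \text{otherwise}
  \end{cases}$\;
}
\ForEach{$w\in B$}{
  $w.\msg\gets$ the $\msg$ of the other agent \tcp*{\Copy}
}
\end{algorithm}

A \emph{tick pair} is an unordered pair of agents with ranks $r$ and $r+1$ for
some $r\in R$. Only tick pairs create new epochs, which then spread as an
epidemic. The \emph{sources} of epoch $e$ are the agents whose ranks lie in
$A_e$. On entering an epoch, a source creates a message, and any other agent
discards the message it had.

The timing of \Copy{} matters. A source may hand over its message in the very
interaction in which it enters the epoch. In contrast, an agent may receive a
message only if it was already in the epoch before the interaction, because $B$
is computed before \Enter{}. As we shall see, a source therefore loses nothing
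by hearing of the epoch late.

\begin{lemma}
\label{lem:states}
Uniformly in $e$, we have $|A_e\cap[1,n]|\le(2+o(1))\sqrt{n\log n}$. Every
execution of \urn{} uses $O(n\log^{3/2}n)$ states.
\end{lemma}

\begin{proof}
The function $z$ is nondecreasing on the positive integers. So the ranks in
$[1,n]$ of period $j$ form an interval $I_j$, and at most $1+|I_j|/j$ of them
are congruent to $e$ modulo $j$. Summing over $j\le z(n)$ gives
\[
|A_e\cap[1,n]|\le z(n)+\sum_{r=1}^n\frac1{z(r)}
\le z(n)+\sum_{r=1}^n\sqrt{\frac{\log(2n)}{r}}
\le z(n)+2\sqrt{n\log(2n)}.
\]
This proves the first claim and shows that $\msg$ takes $O(\sqrt{n\log n})$
values. By the condition of \Tick{}, $\epoch$ never exceeds
$\lceil\sqrt n\log n\rceil$. Multiplying gives the second claim.
\end{proof}

\begin{lemma}
\label{lem:correct}
\urn{} solves collision detection. If the ranks are distinct, its stabilization
time is $0$. Otherwise it is the time until all flags are raised.
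\end{lemma}

\begin{proof}
Messages are copied only between agents of the same epoch, and an agent that
changes its epoch drops its old message. Hence a message $(i,\chi)$ held in
epoch $e$ was created, on entering epoch $e$, by an agent whose rank is the
$i$-th element of $A_e$. If the ranks are distinct, there is at most one such
agent, and it enters epoch $e$ at most once. Then no sequence of interactions
produces a conflict or raises a flag, so the initial configuration is stable and
correct.

Now suppose that there is a colliding pair. From any configuration, this pair
meets within $\binom n2$ expected steps and raises its flags, after which all
flags are raised with probability $1$ by Lemma~\ref{lem:epidemic}. Flags are
never lowered. So a configuration is stable exactly when all flags are raised.
\end{proof}

\subsection{Stabilization Time}
\label{sec:time}

Inputs with many colliding pairs will be handled by the direct comparison of
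ranks. In the next three lemmas we assume that $n$ is sufficiently large and
that
\begin{equation}
\label{eq:few}
\text{the number $K$ of colliding pairs satisfies } 1\le K\le\sqrt n.
\end{equation}
Fix a colliding pair $\{u,v\}$, and put $F=\lfloor\frac12\sqrt n\log n\rfloor$.
The \emph{top epoch} of a configuration is the largest epoch of any agent. It
never decreases, and a step increases it by at most one.

\begin{lemma}
\label{lem:count}
Under~\eqref{eq:few}, every epoch has at most $3\sqrt{n\log n}$ sources. There
are at most $n/(16\log n)$ tick pairs, and at least $n/(50\log n)$ of them
consist of agents of rank at least $n/2$.
\end{lemma}

\begin{proof}
Let $c_r$ be the number of agents of rank $r$, so that $K=\sum_r\binom{c_r}2$.
Since $c_r\le1+\binom{c_r}2$, epoch $e$ has at most $|A_e\cap[1,n]|+K$ sources,
and Lemma~\ref{lem:states} gives the first claim. Summing the same inequality
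over the ranks in use shows that at least $n-K$ ranks are in use.

The $i$-th element of $R$ is $(20+o(1))\,i\log i$, so
$|R\cap[1,x]|=(1+o(1))\,x/(20\log x)$. The sets $\{r,r+1\}$ with $r\in R$ are
disjoint. Every integer $c\ge0$ satisfies $c^2\le1+3\binom c2$. Applying this to
$\max(c_r,c_{r+1})$ gives
$c_rc_{r+1}\le1+3\binom{c_r}2+3\binom{c_{r+1}}2$. Hence the number of tick pairs
is at most
\[
|R\cap[1,n]|+3K=(1+o(1))\,n/(20\log n).
\]
As at most $K$ ranks in $[1,n]$ are unused, the number of tick pairs with
$r\ge n/2$ is at least
\[
|R\cap[n/2,n-1]|-K=(1+o(1))\,n/(40\log n). \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:clock}
Under~\eqref{eq:few}, from any configuration with top epoch $e<F$, the top epoch
rises to $e+1$ within $26n\log n$ steps in expectation.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:epidemic}, all agents have epoch at least $e$ after at most
$n\log n$ expected steps. For $r\ge n/2$ we have $e<F\le\sqrt r\log r$. So the
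next meeting of a tick pair with $r\ge n/2$ raises the top epoch, unless it has
risen already. By Lemma~\ref{lem:count}, the expected wait for this meeting is
at most $\binom n2\cdot(50\log n)/n\le25n\log n$.
\end{proof}

The next lemma is the core of the proof.

\begin{lemma}
\label{lem:epoch}
Under~\eqref{eq:few}, suppose that the top epoch has just risen to $e<F$ and
that $u.\rank\in A_e$. Whatever the past, with probability at least $1/80$ some
flag is raised no later than the step in which the top epoch rises to $e+1$.
\end{lemma}

\begin{proof}
From the current configuration, run an auxiliary execution that uses the same
interactions but omits \Tick{}. It agrees with the real execution as long as no
tick pair is selected. Let $\sigma$ be the number of steps until, in the
auxiliary execution, every agent is in epoch $e$ and holds a message. Apply
Lemma~\ref{lem:epidemic} first to the agents in epoch $e$. Once all agents are
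in epoch $e$, apply it to the agents holding a message, who include $u$. This
gives
\[
\E[\sigma]\le2(n-1)\log n.
\]

\emph{The messages of $u$ and $v$ spread widely.}
Consider the auxiliary execution, and let $m\ge2$ be the number of sources of
epoch $e$. The \emph{group} $G_w$ of a source $w$ consists of $w$ itself, even
before it enters epoch $e$, and of all agents that have received the epoch-$e$
message of $w$ through a chain of copies. At the start all groups are
singletons, because nothing is copied in the step that creates epoch $e$. After
$\sigma$ steps the groups partition $V$.

Call an agent \emph{blank} if it is in epoch $e$ and has $\msg=\bot$. A step
enlarges $G_w$, by one agent, if and only if it pairs a blank agent with a
member of $G_w$. This also holds when $w$ has not yet entered epoch $e$: on
meeting a blank agent, $w$ enters the epoch and hands over its new message at
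once. So if there are $\beta$ blank agents, the next step enlarges $G_w$ with
probability
\[
\beta\,|G_w|\Big/\binom n2 .
\]
The factor $\beta/\binom n2$ is common to all groups. Hence, whatever the
history, the next group to grow is chosen with probability proportional to its
size. The group sizes, observed when they change, thus form a P\'olya urn with
$m$ colors. By Lemma~\ref{lem:urn}, with probability at least $1/2$ both $G_u$
and $G_v$ end with more than $n/(4m)$ members. In that case
Lemma~\ref{lem:count} gives
\begin{equation}
\label{eq:large}
|G_u|\,|G_v|\ge\frac{n^2}{16m^2}\ge\frac n{144\log n}.
\end{equation}

\emph{The two messages meet in time.}
By Lemma~\ref{lem:count}, each step selects a tick pair with the same
probability $p\le1/(8(n-1)\log n)$. The event $\sigma\ge j$ is independent of
the $j$-th interaction. So the probability that a tick pair is selected during
the first $\sigma$ steps is at most
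\[
\sum_{j\ge1}p\Pr(\sigma\ge j)=p\,\E[\sigma]\le\frac14.
\]
Thus, with probability at least $1/2-1/4=1/4$, no tick pair is selected during
these steps and~\eqref{eq:large} holds, now in the real execution as well. After
that, no epoch or message changes until a tick pair is selected. Consider the
first step after step $\sigma$ that selects a tick pair or a pair joining $G_u$
to $G_v$. It selects a pair of the latter kind with probability at least
\[
\frac{1/144}{1/144+1/16}=\frac1{10}.
\]
Then \Detect{} compares the messages of $u$ and $v$. This is true even if the
pair is also a tick pair, since \Detect{} comes first. Let $M$ be the event that
all of this happens. We have shown that $\Pr(M)\ge1/40$.

\emph{Their bits differ.}
The protocol distinguishes initiator from responder only in setting the bit of a
message, and these bits influence nothing but their copies and the flags. So the
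sequence of \emph{unordered} pairs selected from the current configuration on
determines whether $M$ occurs, and also the steps in which $u$ and $v$ enter
epoch $e$. Condition on such a sequence for which $M$ occurs. The orientations
of its pairs are still independent fair coins. If $u$ and $v$ enter epoch $e$ in
the same step, their bits differ. Otherwise the later of the two enters after
the step that created epoch $e$, and its bit is a fair coin independent of the
other bit. In both cases the compared messages produce a conflict with
probability at least $1/2$. The total probability is at least $1/80$.
\end{proof}

\begin{theorem}
\label{thm:main}
The uniform protocol \urn{} solves collision detection for ranks in $[1,n]$.
Started from its initial state under the uniformly random scheduler, it
stabilizes within $O(n^{3/2}\sqrt{\log n})$ steps in expectation and
$O(n^{3/2}\log^{3/2}n)$ steps w.h.p. In every execution it uses
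$O(n\log^{3/2}n)=\tilde O(n)$ states per agent, not counting the rank.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:states} and~\ref{lem:correct}, it remains to bound the time
until all flags are raised when there are $K\ge1$ colliding pairs. Its
expectation is finite for each $n$, so we may take $n$ large. By
Lemmas~\ref{lem:epidemic} and~\ref{lem:restart}, one raised flag reaches all
agents within $O(n\log n)$ steps in expectation and $O(n\log^2n)$ steps w.h.p.
It therefore suffices to bound the time until the first flag is raised.

If $K>\sqrt n$, then from any configuration a colliding pair meets within
$\binom n2/K\le n^{3/2}$ expected steps, and Lemma~\ref{lem:restart} completes
the proof. So assume~\eqref{eq:few}.

Let $\mathcal S$ be the set of configurations in which some flag is raised or
the top epoch is at least $F$. Start from any reachable configuration outside
$\mathcal S$, with top epoch $e_0$. For $e_0\le e\le F$, let $q_e$ be the
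probability that no flag is raised in the first configuration of this execution
with top epoch $e$. The rank of $u$ has period at most $z(n)$, so it is tested
at least once in any $z(n)$ consecutive epochs. Applying Lemma~\ref{lem:epoch}
to the epochs strictly between $e_0$ and $e$ in which it is tested gives
\begin{equation}
\label{eq:decay}
q_e\le(79/80)^{\lfloor(e-e_0-1)/z(n)\rfloor}\qquad(e_0<e\le F).
\end{equation}
By Lemma~\ref{lem:clock}, the expected time to reach $\mathcal S$ is at most
\[
26n\log n\sum_{e=e_0}^{F-1}q_e
\le26n\log n\,\bigl(1+80z(n)\bigr)
=O\bigl(n^{3/2}\sqrt{\log n}\bigr).
\]
By Lemma~\ref{lem:restart}, $\mathcal S$ is also reached within
$O(n^{3/2}\log^{3/2}n)$ steps w.h.p.

Finally, apply~\eqref{eq:decay} to the initial configuration, where $e_0=0$.
Since $F/z(n)=\Theta(\log^{3/2}n)$, the execution enters $\mathcal S$ without a
raised flag with probability $q_F=n^{-\omega(1)}$. This proves the
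high-probability bound. In the exceptional case, $u$ and $v$ meet within another
$\binom n2$ expected steps. This adds only $q_F\binom n2=o(1)$ to the
expectation.
\end{proof}

\end{document}
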